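# A Short Proof of a Tight Bound for Greedy Robust Partitioning into Equal-Size Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Bai, Lavania and Bilmes gave a greedy algorithm that splits a dataset into $m$ blocks of equal size, aiming to maximize the value of the worst block under a normalized monotone submodular function. Their main theorem is an approximation ratio of $\frac{e-1}{(e-1)m+1}$. We prove the stronger ratio $1/m$ for the same algorithm under the same assumptions. The proof consists of one telescoping sum and the pigeonhole principle, and it uses no outside result. The same inequality gives their guarantee for hierarchical partitioning, under their balance assumption and with a better constant. We also show that $1/m$ is the best ratio for this algorithm that holds for all block sizes.

## 1 INTRODUCTION

Training on a large dataset is faster when mini-batches are read in a fixed order than when they are sampled afresh. A fixed mini-batch is reused in every epoch, however, so each one should represent the data well. Wang et al. (2019) measure representativeness by a normalized monotone submodular function, and ask for $m$ blocks of size $k$ whose worst block is as good as possible. Their algorithm repeatedly gives the least valued block that still has room the element that helps it most.

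The size constraint is what makes the analysis difficult. Without it, every block minus its last element is worth no more than any other block. With it, the worst block may fill up early, and the other blocks then keep growing without being compared to it. The earlier guarantees pay for this with a term coming from the $1-1/e$ bound for greedy submodular maximization.

In this paper, we show that neither that bound nor the extra term is needed. Since two blocks end with the same size, we can pair their $i$th elements and look at the last index at which one block was ahead of the other. The rule for choosing a block controls everything before that index, and the rule for choosing an element controls everything after it. This gives: (1) a proof from the definitions that the algorithm has ratio $1/m$, which implies Theorem 1 of Wang et al. (2019) in full; (2) a short derivation of their hierarchical guarantee, under the balance assumption that they make; (3) examples showing that $1/m$ is tight for this algorithm when $k$ is unrestricted. The complete proof of (1) is Section A.

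## 2 RELATED WORK

Wei et al. (2015) proved the ratio $1/m$ for the greedy algorithm without a size constraint. We retain from that setting the idea of putting aside one element of each block. Wang et al. (2019) added the size constraint. Wang et al. (2021) treated more general constraints by converting a greedy guarantee $\alpha$ for a single block into a ratio $\alpha/(\alpha m+1)$ for the partition. For a size constraint, $\alpha=1-1/e$ is supplied by Nemhauser et al. (1978). Our argument is specific to equal sizes, but it needs no single-block guarantee and loses nothing relative to the unconstrained ratio. Wang et al. (2021) also showed that $1/m$ is tight for the unconstrained algorithm, and our examples follow their idea of misleading it with rapidly shrinking weights. Other algorithms achieve constant ratios, with constraints (Wang et al., 2021) and without them (e.g., Boehmer, 2026), whereas our subject is the algorithm of Wang et al. (2019).

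Our proof also draws on fair division. The property in Lemma 1 is *marginal envy-freeness up to one good*, introduced by Caragiannis et al. (2019). Montanari et al. (2022, Corollary 3.2) established it for round-robin picking by pairing the picks of two agents and telescoping. We use their pairing after the last index at which one block was ahead. The new step is to cut at this index, which handles a picking order that depends on the values. The concluding pigeonhole argument is the standard passage from envy-freeness up to one good to a $1/m$ fraction of the maximin share; see Amanatidis et al. (2018) and Feige and Fine (2026, Proposition 1.7). The factor $2m-1$ in our hierarchical bound is likewise familiar from allocations without large items (Feige and Fine, 2026, Section 1.3). Everything we need is proved below.

## 3 SUBMODULAR PARTITIONS WITH EQUAL BLOCK SIZES

Throughout, $f:2^V\to\mathbb{R}$ is normalized ($f(\emptyset)=0$), monotone non-decreasing, and submodular ($f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$). Write $f(S\mid T)=f(S\cup T)-f(T)$. We use two elementary facts:

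$$f(S\mid T)\le f(S\mid T')\ \text{ for } T'\subseteq T,\qquad f(S\cup S'\mid T)\le f(S\mid T)+f(S'\mid T). \tag{1}$$

The first is submodularity for $S\cup T'$ and $T$, followed by monotonicity. The second follows from the first, since $f(S\cup S'\mid T)=f(S\mid T)+f(S'\mid S\cup T)$.

Let $|V|=mk$, and let $\Pi(V,k)$ be the set of partitions of $V$ into $m$ blocks of size $k$. The objective is

$$\mathrm{OPT}=\max_{\pi\in\Pi(V,k)}\ \min_{O\in\pi} f(O). \tag{2}$$

A block is *full* when it has $k$ elements.

> **Algorithm 1** (Wang et al., 2019). Start with $m$ empty blocks. While some element is unassigned, perform the following step, breaking ties arbitrarily.
>
> **(a)** Among the blocks that are not full, select a block $S$ with the smallest $f(S)$.
>
> **(b)** Add to $S$ an unassigned element $v$ with the largest $f(v\mid S)$.

The original algorithm ends by sorting the blocks, which does not affect their values.

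**Theorem 1.** *For every normalized monotone submodular $f$ on a ground set of size $mk$, every block $A$ returned by Algorithm 1 satisfies $f(A)\ge \mathrm{OPT}/m$.*

See Section A for the proof. Theorem 1 of Wang et al. (2019) follows, because its ratio is

$$\frac{e-1}{(e-1)m+1}=\frac{1}{(m-1)+\frac{e}{e-1}}<\frac1m .$$

The middle expression reflects the shortest earlier route known to us. One stops the run when the worst block fills, removes the latest element of each other block, and takes an optimal block that avoids the removed elements. Its part inside the other blocks accounts for $m-1$. For the remaining part, one identifies the worst block with a greedy solution on a restricted ground set and applies the theorem of Nemhauser et al. (1978), which accounts for $e/(e-1)$. This description follows the approach of Wang et al. (2021). The 2019 proof is in a separate supplement that we have not seen.

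Section A keeps the pigeonhole step but needs no stopped run, restricted ground set or maximization theorem. It replaces them by a single comparison of two final blocks.

## 4 HIERARCHICAL PARTITIONS

To save memory, and to make groups of mini-batches representative too, the partitioning can be done in stages. Let $|V|=k_0>k_1>\dots>k_r$, where each $m_i=k_{i-1}/k_i$ is an integer.

> **Algorithm 2** (Wang et al., 2019). Start with the single block $V$. For $i=1,\dots,r$, split every current block into $m_i$ blocks of size $k_i$ using Algorithm 1.

The guarantee for this algorithm assumes that blocks do not fill too unevenly, in the following sense.

**Definition 1** (Wang et al., 2019). *In a run of Algorithm 1, fix a block $A$ of smallest final value. Let $t$ be the first step after which $A$ is full and no block has a smaller current value. Then $\tau$ is the smallest size of a block after step $t$.*

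**Theorem 2.** *Let $f$ be normalized, monotone and submodular, and suppose that $\tau\ge2$ in each run of Algorithm 1 made by Algorithm 2. Then every final block $A$ satisfies*

$$f(A)\ \ge\ \frac{f(V)}{\prod_{i=1}^r(2m_i-1)}\ \ge\ 2^{-r}\,\frac{k_r}{|V|}\,f(V).$$

See Section B for the proof. Since $f(V)\ge\mathrm{OPT}$ and $\frac{\tau-1}{2\tau-1}<\frac12$, this implies the ratio $\left(\frac{\tau-1}{2\tau-1}\right)^r\frac{k_r}{|V|}$ in Theorem 2 of Wang et al. (2019). The assumption $\tau\ge 2$ serves only to ensure that, in each run, no single element is worth more than the worst block.

## 5 A WORST-CASE CHOICE OF SUBMODULAR $f$

No analysis of Algorithm 1 can give a ratio better than $1/m$ that depends on $m$ alone.

**Theorem 3.** *For every $m\ge2$ and $0<\varepsilon<1$, there are a block size $k$ and a normalized monotone submodular $f$ on $mk$ elements such that $\mathrm{OPT}\ge m$, while every block returned by Algorithm 1 has value $1+\varepsilon$, however ties are broken.*

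The construction is in Section C, and the other two theorems do not depend on it.

## 6 CONCLUSION

For normalized monotone submodular functions, requiring equal block sizes does not lower the worst-case ratio $1/m$ of greedy robust partitioning. One comparison between two blocks proves this, and it also yields the hierarchical guarantee when $\tau\ge2$. Our tight examples use very large blocks, so they do not determine the exact ratio for a fixed mini-batch size $k$.

## A PROOF OF THEOREM 1

**Lemma 1.** *For any two distinct blocks $A,B$ returned by Algorithm 1, some $x\in B$ satisfies $f(B\setminus\{x\}\mid A)\le f(A)$.*

*Proof.* List the elements of $A$ and $B$ in order of insertion as $a_1,\dots,a_k$ and $b_1,\dots,b_k$. Write $A_i=\{a_1,\dots,a_i\}$ and $B_i=\{b_1,\dots,b_i\}$. Let $p$ be the largest index such that $b_p$ was inserted before $a_p$, or $p=1$ if there is none.

First, $f(B_{p-1})\le f(A_{p-1})$. For $p=1$ both sides are zero. Otherwise, when $b_p$ was inserted, the block that becomes $A$ was a subset of $A_{p-1}$, hence not full, and rule (a) selected $B_{p-1}$.

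Second, for $i>p$ the element $b_i$ was still unassigned when $a_i$ was inserted. By (1) and rule (b),

$$f(b_i\mid A)\le f(b_i\mid A_{i-1})\le f(A_i)-f(A_{i-1}).$$

Using (1) and telescoping,

$$f(B\setminus\{b_p\}\mid A)\le f(B_{p-1})+\sum_{i>p}f(b_i\mid A)\le f(A_{p-1})+f(A)-f(A_p)\le f(A).\qquad\blacksquare$$

*Proof of Theorem 1.* For each returned block $B\ne A$, take $x_B\in B$ from Lemma 1, and let $X$ be the set of these $m-1$ elements. By (1),

$$f(V\setminus X)\le f(A)+\sum_{B\ne A}f(B\setminus\{x_B\}\mid A)\le m\,f(A). \tag{3}$$

An optimal partition has $m$ blocks, so one of them, say $O$, is disjoint from $X$. Hence $\mathrm{OPT}\le f(O)\le f(V\setminus X)\le m\,f(A)$. $\blacksquare$

## B PROOF OF THEOREM 2

Consider one run of Algorithm 1, splitting a set $V'$ into $m'$ blocks. Let $A$ and $t$ be as in Definition 1, and let $\mu$ be the final value of $A$.

Just before each step $s\le t$, some block that is not full has value at most $\mu$. If $A$ is not yet full, it is such a block. If $A$ is full, then by the minimality of $t$ some block has value below $\mu$. That block is not full, because its final value is at least $\mu$. Thus, in each of the first $t$ steps, rule (a) selects a block of value at most $\mu$.

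Since $\tau\ge2$, each block $B$ receives its second element within these steps, so its first element $b_1$ satisfies $f(\{b_1\})\le\mu$. Every $x\in B$ was unassigned when $b_1$ was chosen, so rule (b) gives $f(\{x\})\le f(\{b_1\})\le\mu$. Applying (3) to this run and putting back the $m'-1$ elements of $X$, we get

$$f(V')\le f(V'\setminus X)+\sum_{x\in X}f(\{x\})\le(2m'-1)\mu .$$

So each block created at level $i$ has at least a $1/(2m_i-1)$ fraction of the value of its parent. Multiplying over the levels gives the first inequality of the theorem. The second follows from $\prod_i m_i=|V|/k_r$. $\blacksquare$

## C PROOF OF THEOREM 3

Put $\beta_0=\varepsilon$, and for $j=1,\dots,m$ define

$$N_j=\lceil 2/\beta_{j-1}\rceil,\qquad \beta_j=\frac{\beta_{j-1}}{2mN_j}.$$

The ground set contains elements $h_1,\dots,h_m$ and disjoint sets $S_1,\dots,S_m$ of further elements, with $|S_j|=mN_j$. Let $k$ be the total number of these elements, and add $(m-1)k$ dummy elements. Define

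$$f(T)=\sum_{j=1}^m\left(\min\Big\{1,\ \mathbf 1[h_j\in T]+\frac{|T\cap S_j|}{N_j}\Big\}+\Big(\varepsilon-\frac{\beta_{j-1}}2\Big)\mathbf 1[h_j\in T]+\beta_j\,|T\cap S_j|\right).$$

This is a sum of non-negative modular functions and truncations of such functions, so it is normalized, monotone and submodular. Dummies contribute nothing, the $\beta_j$ decrease, and

$$f(\{h_j\})=1+\varepsilon-\tfrac12\beta_{j-1}>1,\qquad f(\{h_j\}\cup S_j)=1+\varepsilon,$$

$$f(\{s\})=1/N_j+\beta_j<\beta_{j-1}<1\quad\text{for } s\in S_j.$$

Giving each block $N_j$ elements of every $S_j$, and then filling the blocks arbitrarily, shows that $\mathrm{OPT}\ge m$.

Now run Algorithm 1. No block is full before any of the first $k$ steps. The first $m$ steps place $h_1,\dots,h_m$ in different blocks; call the block containing $h_j$ block $j$. We claim that block 1 next takes all of $S_1$, then block 2 takes all of $S_2$, and so on.

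Suppose this has held so far, and let $S_j$ be the first set that is not exhausted. Block $j$ has value at most $1+\varepsilon-\beta_j$. Earlier blocks have value $1+\varepsilon$, and later blocks have value at least $1+\varepsilon-\beta_j/2$. So rule (a) selects block $j$. An unassigned element of $S_j$ adds $\beta_j>0$ to it, an element of $S_i$ with $i>j$ adds less than $\beta_{i-1}\le\beta_j$, and a dummy adds nothing. So rule (b) selects an element of $S_j$, which proves the claim.

After $k$ steps only dummies remain, and block $j$ ends with value $f(\{h_j\}\cup S_j)=1+\varepsilon$. $\blacksquare$
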